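\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Limits of the Linear Programming Approach to Error Bounds\\ for Random Walks in the Quarter-plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how accurately the stationary performance of a nearest-neighbor random walk in the quarter-plane can be bounded by an optimization problem that has the transition probabilities as its input. For non-degenerate walks with an interior drift of order $\eps$ in a strictly stable direction, we determine the order, as $\eps\to0$, of the probability of the origin and of the marginal means. These orders can be non-integer powers of $\eps$. Whenever they are, upper and positive lower bounds from fixed linear programs with coefficients meromorphic in $\eps$ differ by a factor of order at least $1/\eps$. A two-node network shows that this factor can be attained. Moreover, every semialgebraic lower bound on the probability of the origin is non-positive on an open set of walks with negative drift. In dimension three, every semialgebraic upper bound on a marginal mean is infinite for some ergodic walks for which that mean is finite.
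\end{abstract}

\section{Introduction}

Let $R$ be a random walk on $S=\{0,1,\dots\}^2$ that jumps to neighboring states, with one jump distribution in the interior, one on each axis and one in the origin. Let $\pi$ be its stationary distribution. Goseling, Boucherie and van Ommeren~\cite{GBO} bound a performance measure $\FF=\sum_n F(n)\pi(n)$ by the value of a finite linear program. Their program implements the Markov reward approach~\cite{vD}, in which $R$ is compared with a perturbed walk $\bar R$ that has a product-form distribution. It is \emph{universal}: the two walks and the product form enter only through its coefficients.

The numerical results in~\cite{GBO} concern the probability $\pi(0)$ of an empty system and the marginal means $M_i=\sum_n n_i\pi(n)$. They show that the bounds can be far apart, that the lower bound on $\pi(0)$ can be negative, and that the program can be infeasible. The extensions proposed there are to optimize over $\bar R$, to optimize over the constants in the recursion for the bias terms, and to pass to higher dimensions. In this paper we give limits on what these extensions, or any other program of the same kind, can achieve.

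The argument compares two exponents. If the interior drift is of order $\eps$, then the value of a universal linear program behaves like an integer power of $\eps$. The true performance behaves like a power that is determined by three angles and varies continuously with the transition probabilities. We obtain the following results.
\begin{enumerate}
\item For non-degenerate walks that approach zero drift from a strictly stable direction we find $\pi(0)$ and $M_i$ up to constant factors (Theorem~\ref{th:order}). In terms of an explicit parameter $\alpha$, the order of $\pi(0)$ is $\eps^{2-\alpha}$ if $\alpha<2$, and the order of $M_i$ is $\eps^{\alpha-3}$ if $2<\alpha<3$.
\item In these two cases, if $\alpha$ is not an integer and the input is analytic in $\eps$, universal linear programs leave a factor of order at least $1/\eps$ between the upper and the lower bound (Theorem~\ref{th:main}). Accuracy within a constant factor requires a program with integer polynomial coefficients to have size of order at least $\log(1/\eps)$ (Theorem~\ref{th:size}).
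\item A loss of a power of $\eps$ persists for semialgebraic bounds, which include both optimizations proposed in~\cite{GBO} (Theorem~\ref{th:power}). Every semialgebraic lower bound on $\pi(0)$ is non-positive on an open set of ergodic walks (Theorem~\ref{th:trivial}).
\item In dimension three no semialgebraic upper bound on a marginal mean is finite for all ergodic walks for which that mean is finite (Theorem~\ref{th:three}).
\end{enumerate}
The second result is sharp in natural examples. In particular, we give a two-node network for which no universal linear program improves in heavy traffic, by more than a constant factor, on comparison with a single $M/M/1$ queue. Both comparison bounds have the wrong order.

The closest earlier work is that of Bai and Goseling. They extend the program to general partitions of an orthant~\cite{BG1}, and they prove quadratic bounds on the bias terms under negative drift and give a corresponding program~\cite{BG2}. Linear programs based on quadratic test functions go back to Kumar and Kumar~\cite{KK} and Bertsimas, Paschalidis and Tsitsiklis~\cite{BPT}. These papers construct bounds. A limitation is shown by Hurtado-Lange and Maguluri~\cite{HM}: the equations that polynomial test functions provide for an input-queued switch do not determine the individual heavy-traffic moments. Our results do not depend on how a program is derived. Algebraic obstructions of a similar nature are known in other fields. Bacciotti and Rosier~\cite{BR} use an irrational parameter to exclude polynomial Lyapunov functions, and Gao, Ji and Liu~\cite{GJL} exclude finite semialgebraic descriptions of quantum behaviors.

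The parameter $\alpha$ and the harmonic function behind our proof are due to Varadhan and Williams~\cite{VW}. Williams~\cite{W} showed that driftless reflected Brownian motion in a wedge has an invariant density that is homogeneous of degree $-\alpha$. Modifications of the harmonic function are a standard tool for walks with zero interior drift, see~\cite{AIM,AI,CMW}. Diffusion limits in which $\alpha$ plays a role are studied in~\cite{AB}, but a diffusion limit does not give the stationary probability of one state. Heavy-traffic results at that level of detail are available for special models, such as the fork-join queue~\cite{FH}, where $\pi(0)$ has exponent $3/2$ in the symmetric case, and coupled processors~\cite{KM}. We are not aware of an earlier version of Theorem~\ref{th:order} for general walks.

Section~\ref{sec:prelim} describes the model and the classes of bounds. Section~\ref{sec:motiv} introduces the problem through the walk with joint departures. Theorems~\ref{th:order} and~\ref{th:main} are proved in Section~\ref{sec:main}, and the other limitations in Section~\ref{sec:gen}. Examples follow in Section~\ref{sec:ex} and open questions in Section~\ref{sec:disc}.

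\section{Preliminaries}\label{sec:prelim}

\subsection{Model}

We use the notation of~\cite{GBO}. The components $C_1,C_2,C_3,C_4$ of $S$ are the positive horizontal axis, the positive vertical axis, the origin and the interior, and $n\in C_{k(n)}$. From $n\in C_k$ the walk jumps to $n+u$ with probability $p_{k,u}$, where $u$ ranges over the set $N_k\subset\{-1,0,1\}^2$ of steps that stay in $S$. We write $e_1,e_2$ for the unit vectors, $d_1=(1,1)$, $d_2=(1,-1)$ and
\[
Lg(n)=\sum_{u}p_{k(n),u}\,[g(n+u)-g(n)].
\]
Ergodic means irreducible and positive recurrent. For an ergodic walk, $\sum_n\pi(n)Lg(n)=0$ whenever $g$ is $\pi$-integrable.

Heavy traffic is described by a family of walks $R_\eps$, $\eps\ge0$, with transition probabilities $p(\eps)$. Let
\[
\Sigma=\sum_u p_{4,u}(0)\,uu^T,\qquad h=\sum_u p_{1,u}(0)\,u,\qquad v=\sum_u p_{2,u}(0)\,u .
\]

\begin{assumption}\label{ass}
The walk $R_0$ is irreducible, $\Sigma$ is positive definite and $p(\eps)=p(0)+O(\eps)$. The interior drift of $R_\eps$ is $\eps m+o(\eps)$, and
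\begin{equation}\label{eq:stable}
\begin{gathered}
h_2>0,\qquad v_1>0,\qquad \min\{m_1,m_2\}<0,\\
m_1h_2-m_2h_1<0\ \text{ if } m_2<0,\qquad m_2v_1-m_1v_2<0\ \text{ if } m_1<0.
\end{gathered}
\end{equation}
\end{assumption}

These are the classical strict drift conditions for ergodicity~\cite{FMM}. Define $\xi\in(0,\pi)$ and $\theta_1,\theta_2\in(-\pi/2,\pi/2)$ by
\begin{equation}\label{eq:angles}
\cos\xi=\frac{-\Sigma_{12}}{\sqrt{\Sigma_{11}\Sigma_{22}}},\qquad
\tan\theta_1=\frac{\Sigma_{12}h_2-\Sigma_{22}h_1}{h_2\sqrt{\det\Sigma}},\qquad
\tan\theta_2=\frac{\Sigma_{12}v_1-\Sigma_{11}v_2}{v_1\sqrt{\det\Sigma}},
\end{equation}
and let
\[
\alpha=(\theta_1+\theta_2)/\xi .
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the family, but not on $\eps$ or on the state. We write $f\asymp g$ if $cg\le f\le Cg$ for all sufficiently small $\eps>0$.

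\subsection{Problem statement}

Fix $F$. The input of a program consists of $p$ and, possibly, the transition probabilities $\bar p$ of a perturbed walk and the parameters $r=(r_1,r_2)$ of its geometric product form. A \emph{universal linear program} is a problem
\begin{equation}\label{eq:lp}
\text{minimize (or maximize) } x_0\quad\text{subject to}\quad Hx\le b,
\end{equation}
in which $H$ and $b$ have fixed dimensions and their entries are fixed rational functions of the input. Any linear objective can be put in this form by adding a variable. The optimal value is denoted by $\FF^*$.

The finite programs of~\cite{GBO} are of this type, after a finite case distinction on signs of coefficients. So are those of~\cite{BG1,BG2}, for a fixed partition and a fixed basis of the auxiliary flow problem. A choice among finitely many programs does not affect our results.

We say that the input is \emph{analytic} along a family if it is real-analytic at $\eps=0$ and no denominator in~\eqref{eq:lp} vanishes identically. The entries of $H$ and $b$ are then meromorphic at $\eps=0$, and this is the only property that we use.

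A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. A function with values in $\RR\cup\{\pm\infty\}$ is \emph{semialgebraic} if the graph of its finite part and the two sets on which it is infinite are semialgebraic. By the Tarski--Seidenberg theorem~\cite{BCR}, the optimal value of a problem with finitely many variables, a semialgebraic objective and semialgebraic constraints is a semialgebraic function of its parameters. This covers linear, semidefinite and non-convex polynomial programs. It also covers optimization over the constants $c_{i,k,j,u}$ of~\cite{GBO} and over $(\bar p,r)$, because the balance equations of a product form reduce to finitely many polynomial equations. An infeasible problem gives the upper bound $+\infty$ or the lower bound $-\infty$.

Our aim is to find out how close $\FF^*$ can be to $\FF$ within these two classes.

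\subsection{Stability}

We need a Lyapunov function of a familiar type, cf.~\cite{FMM}, and include its construction.

\begin{lemma}\label{lem:W}
If $m,h,v$ satisfy~\eqref{eq:stable}, there is a function $W$ on $[0,\infty)^2$, homogeneous of degree one, and smooth and positive away from the origin, such that away from the origin $\nabla W\cdot m<0$ everywhere, $\nabla W\cdot h<0$ on the horizontal axis and $\nabla W\cdot v<0$ on the vertical axis.
\end{lemma}

\begin{proof}
Let $W(x)=(x_1+x_2)e^{g(t)}$ with $t=x_2/(x_1+x_2)$. Then $\nabla W$ is a positive multiple of $w=(1,1)+g'(t)(-t,1-t)$. For fixed $t$, every $w$ with $w\cdot(1-t,t)=1$ corresponds to a value of $g'(t)$.

For $0<t<1$ a positive multiple of $e_i$ with $m_i<0$ satisfies $w\cdot m<0$. For $t=0$ we need $w=(1,w_2)$ with $w_2<-h_1/h_2$ and $m_1+w_2m_2<0$. If $m_2\ge0$, then $m_1<0$ and any sufficiently negative $w_2$ will do. If $m_2<0$, then by~\eqref{eq:stable} a value slightly below $-h_1/h_2$ will do. The case $t=1$ is symmetric.

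The condition $w\cdot m<0$ is open in $t$ and convex in $g'(t)$. A partition of unity therefore combines these local values into a smooth function $g'$ that takes the chosen values at $0$ and $1$.
\end{proof}

Under Assumption~\ref{ass}, Taylor's formula gives $LW(n)=\eps\nabla W\cdot m+o(\eps)+O(1/|n|)$ on $C_4$, and $LW(n)\le -c+O(\eps+1/|n|)$ on the axes. Hence there is a constant $B>0$ such that, for small $\eps$,
\begin{equation}\label{eq:W}
LW(n)\le-c\eps\qquad\text{if } W(n)\ge B/\eps .
\end{equation}
Every transition of $R_0$ has probability at least $c$ in $R_\eps$, so $R_\eps$ is irreducible. Since $W$ has bounded increments, the geometric drift criterion~\cite[Chapter~15]{MT} applies to $e^{tW}$ for small $t=t(\eps)>0$. Thus $R_\eps$ is ergodic, and $\pi$ and the return time to the origin have finite moments of all orders. The same conclusion holds for a single irreducible walk whose three drift vectors satisfy~\eqref{eq:stable}.

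We will also use the comparison theorem~\cite[Theorem~14.3.7]{MT}: for an ergodic walk and finite non-negative functions $g,g_1,g_2$,
\begin{equation}\label{eq:comparison}
Lg\le-g_1+g_2\quad\text{implies}\quad\sum_n\pi(n)g_1(n)\le\sum_n\pi(n)g_2(n).
\end{equation}

\section{Motivating example}\label{sec:motiv}

The main example of~\cite{GBO} is the symmetric walk with joint departures. The steps $e_1$ and $e_2$ have probability $\lambda$ in every state. In the interior the step $-d_1$ has probability $\mu=1-2\lambda$. On an axis the step towards the origin has probability $s\mu$, where $0<s\le1$. The remaining probability is a self-loop. Let $\rho=\lambda/\mu<1$ and $\eps=1-\rho$.

The drifts on $C_4$, $C_1$ and $C_2$ are positive multiples of $(-1,-1)$, $(\rho-s,\rho)$ and $(\rho,\rho-s)$. They satisfy~\eqref{eq:stable}, so the walk is ergodic with finite moments. Quadratic test functions, as in~\cite{KK,BPT}, reduce the mean to $\pi(0)$.

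\begin{proposition}\label{prop:mean}
For $0<s\le1$ and $0<\rho<1$ the walk with joint departures satisfies $\pi(0)\le\eps$ and
\begin{equation}\label{eq:mean}
M_1=\frac{(1+s)\rho}{2s\eps}+\frac{1-s}{2(2-s)}\Big(1-\frac{\pi(0)}{\eps}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $a=\pi(C_1)=\pi(C_2)$ and $a'=\sum_{n\in C_1}n_1\pi(n)$. Stationarity of $n_1$, $n_1^2$ and $n_1n_2$, together with symmetry, gives
\[
\rho=\pi(C_4)+sa,\qquad \eps M_1=\rho+(1-s)a',\qquad \eps M_1=a'+\pi(C_4)/2 .
\]
The first equation and normalization give $\eps=\pi(0)+(2-s)a$. The other two give $sa'=\rho-\pi(C_4)/2=(\rho+sa)/2$. Substitution in the second equation yields~\eqref{eq:mean}.
\end{proof}

Thus $M_1$ lies in an explicit interval of length at most $1/4$ at every load. This includes the loads $\rho>1/2$ at which the programs in~\cite{GBO} were found to be infeasible for $s=2/5$. Any further improvement depends on $\pi(0)$.

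The family satisfies Assumption~\ref{ass}, with $\Sigma_{11}=\Sigma_{22}=2/3$, $\Sigma_{12}=1/3$ and $h=(1-s,1)/3$. Therefore $\xi=2\pi/3$, and Theorem~\ref{th:order} below gives
\begin{equation}\label{eq:jd}
\pi(0)\asymp\eps^{\gamma(s)},\qquad \gamma(s)=2-\alpha=2-\frac3\pi\arctan\frac{2s-1}{\sqrt3}.
\end{equation}
The exponent decreases strictly from $5/2$ to $3/2$. It is an integer only in the product-form case $s=1/2$. For $s=2/5$ it is approximately $2.11$. We will see that no universal linear program reproduces such an exponent.

\section{A lower bound on the gap of universal linear programs}\label{sec:main}

Assumption~\ref{ass} is in force throughout this section. We work with $\nu(n)=\pi(n)/\pi(0)$. The balance equations give
\begin{equation}\label{eq:local}
\nu(n+u)\ge c\,\nu(n)\qquad\text{whenever } p_{k(n),u}(0)>0 .
\end{equation}
Since $R_0$ is irreducible, $\nu(n)\asymp1$ for each fixed $n$. The task is to carry this estimate to distance $1/\eps$ while losing only a constant factor. Subsection~\ref{ss:radial} constructs the required test functions and Subsection~\ref{ss:shell} applies them. The orders of the performance measures follow in Subsection~\ref{ss:order}, and the main result in Subsection~\ref{ss:main}.

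\subsection{A radial coordinate}\label{ss:radial}

The linear map
\[
Tx=\Big(\frac{\Sigma_{22}x_1-\Sigma_{12}x_2}{\sqrt{\Sigma_{22}\det\Sigma}},\ \frac{x_2}{\sqrt{\Sigma_{22}}}\Big)
\]
satisfies $T\Sigma T^T=I$ and takes the quarter-plane to the wedge with polar angle $0\le\theta\le\xi$. On the side $\theta=0$ the radial and angular components of $Th$ are proportional to $(-\tan\theta_1,1)$. On the side $\theta=\xi$ those of $Tv$ are proportional to $(-\tan\theta_2,-1)$. With $\theta$ the polar angle of $Tx$, let
\[
V(x)=|Tx|\exp\int_0^\theta\tan(\theta_1-\alpha\phi)\,d\phi .
\]
The argument of the tangent runs from $\theta_1$ to $-\theta_2$. Hence $V$ is smooth away from the origin, homogeneous of degree one, and $V(x)\asymp|x|$. For $\alpha\neq0$, $V^\alpha$ is a multiple of the harmonic function of~\cite{VW}.

In the wedge, the gradient of $\log V$ has components $(1,\tan(\theta_1-\alpha\theta))/|Tx|$, and the Laplacian of $\log V$ is $-\alpha$ times the squared length of this gradient. In the original coordinates this gives
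\begin{equation}\label{eq:V}
\nabla V\cdot h=0\ \text{ on } C_1,\qquad \nabla V\cdot v=0\ \text{ on } C_2,\qquad
\operatorname{tr}(\Sigma\nabla^2V)=(1-\alpha)\frac{\omega}{V},
\end{equation}
where $\omega=\nabla V^T\Sigma\nabla V\asymp1$.

We correct $V$ for the lattice and for the drift without changing the exponent. Let $\psi(x)=x_1x_2/(x_1+x_2)^2$. For a sign $\sigma\in\{-1,1\}$ and constants $K,\Lambda\ge1$ define
\[
Y=\max\{1,V+\sigma K\psi\},\qquad f(y)=\int_1^y z^{\alpha-1}e^{\sigma\Lambda(\eps z-1/z)}\,dz,\qquad U=f(Y),
\]
with $Y(0)=1$. Finally, let $\Gamma(n)=\sum_up_{k(n),u}[Y(n+u)-Y(n)]^2$.

\begin{lemma}\label{lem:sub}
For every $A\ge1$ there are $K$, $\Lambda$ and $\ell_0$ such that the following holds for small $\eps$ and both signs. If $\ell_0\le V(n)\le A/\eps$, then $\sigma LU(n)\ge0$. If in addition $n\in C_4$, then $\Gamma(n)\ge c$.
\end{lemma}

\begin{proof}
Put $y=Y(n)$ and $\eta=\eps+y^{-2}$. We will choose $K$ first and $\Lambda$ second. After that we take $\ell_0$ large and $\eps$ small. In particular we may assume that $\Lambda^2\eta\le1$, and that near $n$ we have $Y=V+\sigma K\psi\asymp|n|$, with derivatives of order $j\le3$ bounded by $C|n|^{1-j}$. These constants do not depend on $A$, $K$ or $\Lambda$.

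Let
\[
g(z)=\frac{f''(z)}{f'(z)}=\frac{\alpha-1}{z}+\sigma\Lambda(\eps+z^{-2}).
\]
Since $\Lambda\le\eta^{-1/2}\le y$, we have $g(z)=O(\sqrt\eta)$ and $g'(z)=O(\eta)$ for $z=y+O(1)$. For such $z$ it follows that $f'''(z)=f'(z)(g(z)^2+g'(z))=O(\eta)f'(y)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\frac{LU(n)}{f'(y)}=LY(n)+\tfrac12g(y)\Gamma(n)+O(\eta),
\end{equation}
again with a constant that does not depend on $A$, $K$ or $\Lambda$.

Let $n\in C_1$. There $\nabla\psi=e_2/n_1$, so by~\eqref{eq:V}
\[
LY(n)=\sigma Kh_2/n_1+O(\eps+1/n_1).
\]
The part of $g$ that contains $\Lambda$ has sign $\sigma$, so $\sigma g(y)\Gamma(n)\ge-C/n_1$. Also $\eps\le CA/n_1$. Hence $\sigma$ times~\eqref{eq:taylor} is at least $(Kh_2-CA)/n_1$. On $C_2$ we find $(Kv_1-CA)/n_2$ in the same way. Fix $K$ so large that both numerators are positive.

Let $n\in C_4$. Constants may now depend on $K$, but not on $\Lambda$. The drift is $O(\eps)$ and the matrix of second moments is $\Sigma+O(\eps)$. Using~\eqref{eq:V} and $1/V(n)=1/y+O(y^{-2})$ we obtain
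\[
LY(n)=\frac{(1-\alpha)\omega(n)}{2y}+O(\eta),\qquad \Gamma(n)=\omega(n)+O(\sqrt\eta).
\]
The second relation gives $\Gamma(n)\ge c$. In~\eqref{eq:taylor} the terms with the factor $1-\alpha$ cancel, and what remains is $\frac12\sigma\Lambda\eta\,\omega(n)+O(\eta)$. This has sign $\sigma$ if $\Lambda$ is large.
\end{proof}

\subsection{Bounding the mass of a shell}\label{ss:shell}

Let $S_\ell=\{n\in S:\ell\le V(n)<2\ell\}$. The next proof is a level-crossing argument, based on a discrete form of Tanaka's formula.

\begin{lemma}\label{lem:shell}
For every $A\ge1$ there are $\ell_1,c,C$ such that, for small $\eps$ and $\ell_1\le\ell\le A/\eps$,
\[
c\,\ell^{2-\alpha}\le\nu(S_\ell\cap C_4)\le\nu(S_\ell)\le C\ell^{2-\alpha}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sub} with $4A$ in place of $A$. Write $\Delta_u(n)=U(n+u)-U(n)$. For a compact interval $J\subset(1,\infty)$ of positive length let
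\[
Q_\sigma(J)=\frac1{|f(J)|}\sum_n\nu(n)\sum_up_{k(n),u}\,\Delta_u(n)^2\int_0^1(1-t)\,\mathbf 1\{U(n)+t\Delta_u(n)\in f(J)\}\,dt ,
\]
where $|f(J)|$ is the length of the interval $f(J)$.

We first show that $\sigma Q_\sigma$ is monotone. Let $D$ be the sum of the suprema of $|Y-V|$, of the absolute increments of $Y$ and of the absolute increments of $V$, over all states and both signs. It is finite and does not depend on $\ell_0$ or $\eps$. Enlarge $\ell_0$ so that $\ell_0\ge10D$ and some interior state has $2\ell_0+D\le V\le4\ell_0-D$. Let $I=[2\ell_0,4\ell_0]$ and $J\subset[4\ell_0,3A/\eps]$. Let $\varphi$ be the $C^1$ piecewise quadratic function that vanishes to the left of $f(I)$ and has
\[
\varphi''=\frac{\mathbf 1_{f(I)}}{|f(I)|}-\frac{\mathbf 1_{f(J)}}{|f(J)|}.
\]
Then $\varphi'\ge0$, and $\varphi'(U(n))>0$ only if $\ell_0\le V(n)\le4A/\eps$. The function $\varphi(U)$ is bounded. Stationarity and Taylor's formula with integral remainder give
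\[
0=\sum_n\nu(n)\varphi'(U(n))\,LU(n)+Q_\sigma(I)-Q_\sigma(J).
\]
By Lemma~\ref{lem:sub},
\begin{equation}\label{eq:mono}
Q_{1}(J)\ge Q_{1}(I),\qquad Q_{-1}(J)\le Q_{-1}(I).
\end{equation}

Next we compare $Q_\sigma$ with $\nu$. We have $f'(y)\asymp y^{\alpha-1}$ uniformly on $1\le y\le5A/\eps$. Consider an interval $[a\ell,b\ell]$ with fixed $1/2\le a<b\le4$ and $\ell_0\le\ell\le A/\eps$. Its image under $f$ has length of order $\ell^\alpha$. A state contributes to $Q_\sigma$ only if $V(n)$ is within distance $D$ of the interval, and then $|\Delta_u(n)|\asymp\ell^{\alpha-1}|Y(n+u)-Y(n)|$. If $a\ell+D\le V(n)\le b\ell-D$, the indicator equals one for all $u$ and $t$. Since $\Gamma\le C$, and $\Gamma\ge c$ at the interior states concerned,
\begin{equation}\label{eq:Q}
c\,\nu\big(C_4\cap\{a\ell+D\le V\le b\ell-D\}\big)\le\ell^{2-\alpha}Q_\sigma([a\ell,b\ell])\le C\,\nu\big(a\ell-D\le V\le b\ell+D\big).
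\end{equation}
In particular $Q_\sigma(I)\asymp1$, because $I$ is fixed and $\nu(n)\asymp1$ for each fixed $n$.

Since $h_2,v_1>0$, each axis has a step of $R_0$ that leads into $C_4$ from all its states with $|n|\ge2$. By~\eqref{eq:local}, for large $y<y'$,
\begin{equation}\label{eq:axes}
\nu(y\le V\le y')\le C\,\nu\big(C_4\cap\{y-D\le V\le y'+D\}\big).
\end{equation}
Now let $\ell\ge\ell_1$, with $\ell_1\ge8\ell_0$ large. The upper bound follows from~\eqref{eq:mono}--\eqref{eq:axes} with $\sigma=-1$ and $J=[\ell/2,3\ell]$. The lower bound follows with $\sigma=1$ and $J=[4\ell/3,5\ell/3]$.
\end{proof}

\subsection{Performance in heavy traffic}\label{ss:order}

Two more estimates are needed. The first shows that the mass of a shell is not concentrated near the axes. Let $\tilde S_\ell=S_{\ell/2}\cup S_\ell\cup S_{2\ell}$.

\begin{lemma}\label{lem:spread}
In the setting of Lemma~\ref{lem:shell}, with $\ell_1$ enlarged if necessary,
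\[
\sum_{n\in\tilde S_\ell}\nu(n)\min\{n_1,n_2\}\ge c\,\ell^{3-\alpha}.
\]
\end{lemma}

\begin{proof}
Let $\chi\ge0$ be smooth, equal to one on $[1,2]$ and supported in $[2/3,3]$. Put $g(x)=x_1^2x_2^2\,\chi(V(x)/\ell)$. Then $Lg=0$ outside $\tilde S_\ell$. On the axes $g=0$, so $Lg\ge0$ there.

At $n\in\tilde S_\ell\cap C_4$ the gradient of $g$ is $O(\ell n_1n_2)$ and its Hessian is $2\chi\operatorname{diag}(n_2^2,n_1^2)+O(n_1n_2)$. The third derivatives are $O(\ell)$ everywhere. Since $\eps\ell\le A$ and $\min\{n_1,n_2\}\ge1$,
\[
Lg(n)\ge c\,\ell^2\mathbf 1\{n\in S_\ell\}-C(n_1n_2+\ell)\ge c\,\ell^2\mathbf 1\{n\in S_\ell\}-C\ell\min\{n_1,n_2\}.
\]
The result follows from $\sum_n\nu(n)Lg(n)=0$ and Lemma~\ref{lem:shell}.
\end{proof}

The second estimate controls the states beyond distance $1/\eps$.

\begin{lemma}\label{lem:tail}
There is an $A\ge1$ such that $\sum_{V(n)\ge A/\eps}\nu(n)V(n)^2\le C\eps^{\alpha-4}$ for small $\eps$.
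\end{lemma}

\begin{proof}
Let $z=W-B/\eps$, with $B$ as in~\eqref{eq:W}, and let $D$ bound the absolute increments of $W$. For $g=z_+^3$, Taylor's formula and~\eqref{eq:W} give
\[
Lg\le-3c\eps z_+^2+3D^2(z+D)_+\le-c\eps z_+^2+\frac{C'}\eps\,\mathbf 1\{-D<z<C/\eps\}
\]
for suitable $C$ and $C'$. Since $W\asymp V$, the set in the indicator is covered by a bounded number of shells $S_\ell$ with $\ell\asymp1/\eps$. By Lemma~\ref{lem:shell} its $\nu$-mass is $O(\eps^{\alpha-2})$. Now~\eqref{eq:comparison} yields $\sum_n\nu(n)z_+(n)^2\le C\eps^{\alpha-4}$. If $A$ is large, then $z\ge cV$ on $\{V\ge A/\eps\}$.
\end{proof}

\begin{theorem}\label{th:order}
Under Assumption~\ref{ass}, as $\eps\downarrow0$, the probability $\pi(0)$ and the means $M_1,M_2$ are within constant factors of the following expressions.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccccc}
 & \alpha<2 & \alpha=2 & 2<\alpha<3 & \alpha=3 & \alpha>3\\ \hline
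\pi(0) & \eps^{2-\alpha} & 1/\log(1/\eps) & 1 & 1 & 1\\
M_i & \eps^{-1} & \eps^{-1}/\log(1/\eps) & \eps^{\alpha-3} & \log(1/\eps) & 1
\end{array}
\]
\end{theorem}

\begin{proof}
Let $\Phi_\beta=\int_1^{1/\eps}y^{\beta-1}dy$. Its order is $\eps^{-\beta}$, $\log(1/\eps)$ or $1$ according as $\beta$ is positive, zero or negative. In all cases $\Phi_\beta\ge c\max\{1,\eps^{-\beta}\}$.

Take $A$ from Lemma~\ref{lem:tail} and the corresponding $\ell_1$ from Lemmas~\ref{lem:shell} and~\ref{lem:spread}. Partition $S$ into the finite set $\{V<\ell_1\}$, the shells $S_\ell$ with $\ell=2^j\ell_1\le A/\eps$, $j\ge0$, and a remainder contained in $\{V\ge A/\eps\}$. The sum of $\ell^\beta$ over these shells has order $\Phi_\beta$. By Lemma~\ref{lem:tail} the remainder contributes $O(\eps^{\alpha-2})$ to $\nu(S)$ and $O(\eps^{\alpha-3})$ to $\sum_n\nu(n)n_i$. Lemma~\ref{lem:shell} now gives $\nu(S)\asymp\Phi_{2-\alpha}$ and $\sum_n\nu(n)n_i\le C\Phi_{3-\alpha}$.

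Each state lies in at most three of the sets $\tilde S_\ell$, so Lemma~\ref{lem:spread} gives $\sum_n\nu(n)n_i\ge c\,\Phi_{3-\alpha}$. Hence $\pi(0)\asymp1/\Phi_{2-\alpha}$ and $M_i\asymp\Phi_{3-\alpha}/\Phi_{2-\alpha}$.
\end{proof}

\subsection{Main result: A gap of order $1/\eps$}\label{ss:main}

We recall a standard property of linear programs.

\begin{lemma}\label{lem:cramer}
If the optimal value of~\eqref{eq:lp} is finite, then up to sign it is a quotient of two minors of the matrix $(H\ b)$, with non-zero denominator.
\end{lemma}

\begin{proof}
A basic optimal solution of the dual provides a set $I$ of linearly independent rows and a vector $y$ such that $y^TH_Ix=x_0$ for all $x$ and $\FF^*=y^Tb_I$. Choose columns $J$ for which $H_{IJ}$ is invertible. Since $y\ne0$, the column of $x_0$ belongs to $J$. Thus $\FF^*$ is the corresponding entry of $H_{IJ}^{-1}b_I$, and Cramer's rule applies.
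\end{proof}

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold and suppose that $\alpha$ is not an integer. Consider either
\[
\FF=\pi(0),\quad\alpha<2,\quad\gamma=2-\alpha,\qquad\text{or}\qquad\FF=M_i,\quad2<\alpha<3,\quad\gamma=\alpha-3 .
\]
Then $\FF\asymp\eps^\gamma$. For every universal linear program with analytic input there are $c,C>0$ such that, for all small $\eps$,
\[
\FF^*\ge\FF\ \text{ implies }\ \FF^*\ge c\,\eps^{\lfloor\gamma\rfloor},\qquad
\FF^*\le\FF\ \text{ implies }\ \FF^*\le C\eps^{\lceil\gamma\rceil}.
\]
In particular, if two such programs give an upper bound and a positive lower bound on $\FF$, then the ratio of these bounds is at least $c/\eps$ for small $\eps$.
\end{theorem}

\begin{proof}
The order of $\FF$ is given by Theorem~\ref{th:order}. Infinite values of $\FF^*$ satisfy the implications. By Lemma~\ref{lem:cramer}, a finite value is the value at $\eps$ of one of finitely many functions that are meromorphic at $0$. Each of them vanishes identically or equals $a\eps^j(1+O(\eps))$ with $a\ne0$ and $j$ an integer.

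If $a>0$ and $j\le\lfloor\gamma\rfloor$, then for small $\eps$ the function exceeds $\FF$ and is at least $c\eps^{\lfloor\gamma\rfloor}$. In every other case it is smaller than $\FF$ and at most $C\eps^{\lceil\gamma\rceil}$ for small $\eps$.
\end{proof}

\section{Generalization and variations}\label{sec:gen}

We first allow the program to grow with the load. We then drop linearity and prove three limitations of semialgebraic bounds.

\subsection{Programs of growing size}

Consider a program~\eqref{eq:lp} whose entries are polynomials in $\eps$ with integer coefficients. Its \emph{size} is $N=\sum\log_2(1+|a|)$, where $a$ runs over all these coefficients. This is at most the number of bits needed to write them down. There is no restriction on the degrees, and a different program may be used for each $\eps$.

\begin{theorem}\label{th:size}
Let $\FF$ and $\gamma$ be as in Theorem~\ref{th:main}, and let $d$ be the distance from $\gamma$ to the nearest integer. There is a constant $C$ such that, for small $\eps$ and all $\kappa\ge1$, every program of the above form with $\FF/\kappa\le\FF^*\le\kappa\FF$ has size
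\[
N\ge d\log_2(1/\eps)-\log_2\kappa-C .
\]
\end{theorem}

\begin{proof}
We may assume that $2^N\eps\le1/2$, since otherwise the inequality holds. The sum of the absolute values of the coefficients is a submultiplicative norm on polynomials. The norm of a minor is at most the product, over its rows, of the sums of the norms of the entries. This product is at most $2^N$.

A non-zero minor whose lowest term has degree $i$ therefore has absolute value between $\eps^i/2$ and $2^N\eps^i$. By Lemma~\ref{lem:cramer}, $\FF^*$ is within a factor $2^{N+1}$ of $\eps^j$ for some integer $j$. It is also within a factor $C\kappa$ of $\eps^\gamma$. Hence $\eps^{-d}\le\eps^{-|j-\gamma|}\le C\kappa2^{N+1}$.
\end{proof}

Suppose, for instance, that the entries are taken from a fixed finite set of rational functions of $\eps$ with rational coefficients. After clearing a common denominator, $N$ is at most a constant times the number of non-zero entries. Accuracy within a constant factor then requires at least $c\log(1/\eps)$ non-zero entries.

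\subsection{Non-linear programs}

We use the following consequence of cell decomposition, see~\cite[Chapter~2]{BCR} and~\cite[Chapter~3]{vdD}. It holds because a semialgebraic set with empty interior lies in the zero set of a non-zero polynomial.

\begin{lemma}[\cite{BCR,vdD}]\label{lem:cells}
Let $\FF^*$ be a semialgebraic function on an open semialgebraic set $\Omega\subset\RR^k$. There are non-zero polynomials $P(x,y)$ and $Z(x)$ with the following properties. If $\FF^*(x)$ is finite, then $P(x,\FF^*(x))=0$. Every $x\in\Omega$ with $Z(x)\ne0$ has a neighborhood on which $\FF^*$ is identically $+\infty$, identically $-\infty$, or finite, continuous and of constant sign (positive, zero or negative).
\end{lemma}

The usual Newton polygon argument restricts the exponents that such a function can have. Let $E_D$ be the finite set of fractions $i/j$ with integers $|i|\le D$ and $1\le j\le D$.

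\begin{lemma}\label{lem:newton}
Let $P(\eps,y)$ be a non-zero polynomial of degree at most $D$. There is a constant $C$ such that, for small $\eps>0$, every positive root $y$ of $P(\eps,\cdot)$ satisfies $\eps^q/C\le y\le C\eps^q$ for some $q\in E_D$.
\end{lemma}

\begin{proof}
Write $P=\sum_ja_j(\eps)y^j$, omitting the $a_j$ that vanish identically. Then $|a_j(\eps)|\asymp\eps^{i_j}$ with integers $0\le i_j\le D$. At a positive root the largest term in absolute value is at most $D$ times the second largest. Thus $\eps^{i_j}y^j\asymp\eps^{i_k}y^k$ for some $j\ne k$.
\end{proof}

\begin{theorem}\label{th:power}
Suppose that $\FF(s,\eps)\asymp\eps^{\gamma(s)}$ for each $s$ in an open interval, with $\gamma$ injective, as in~\eqref{eq:jd}. Let $\FF^*(s,\eps)$ be semialgebraic. For all but finitely many $s$ there is a $\delta>0$ such that $\FF^*/\FF\notin[\eps^\delta,\eps^{-\delta}]$ for all small $\eps$.
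\end{theorem}

\begin{proof}
Take $P(s,\eps,y)$ from Lemma~\ref{lem:cells} and let $D\ge1$ bound its degree. Exclude the finitely many $s$ for which $P(s,\cdot,\cdot)$ is the zero polynomial or $\gamma(s)\in E_D$. For any other $s$, take $\delta$ smaller than the distance from $\gamma(s)$ to $E_D$. If $\FF^*$ is finite and positive, apply Lemma~\ref{lem:newton}. Otherwise there is nothing to prove.
\end{proof}

\subsection{Trivial lower bounds}

Let $\PP_-$ be the set of walks in which all $p_{k,u}$, $u\in N_k$, are positive and coordinate $i$ has negative drift wherever $n_i>0$. This is the negative drift condition of~\cite{BG2}. These walks are ergodic, by Foster's criterion with $n_1^2+n_2^2$. After eliminating one probability in each component, $\PP_-$ is an open polyhedron in $\RR^{21}$.

The next result shows that the uninformative lower bounds observed in~\cite{GBO} occur for every semialgebraic method, already within this class.

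\begin{theorem}\label{th:trivial}
Let $\FF^*$ be a semialgebraic function of $p$ with $\FF^*\le\pi(0)$ on $\PP_-$. Then $\FF^*\le0$ on a non-empty open subset of $\PP_-$.
\end{theorem}

\begin{proof}
Take $P$ and $Z$ from Lemma~\ref{lem:cells} and let $D\ge1$ bound the degree of $P$. Define a walk $p^0$ as follows. On $C_1$, $C_2$ and $C_3$ the step is uniform on $N_k$. In the interior the steps $\pm d_2$ have probability $(1-7\delta)/2$ each, and the other seven steps have probability $\delta$ each. The interior drift is zero, and
\[
h=(0,\tfrac12),\qquad v=(\tfrac12,0),\qquad\Sigma_{11}=\Sigma_{22}=1-3\delta,\qquad\Sigma_{12}=-(1-9\delta).
\]
By~\eqref{eq:angles}, $\cos\xi=(1-9\delta)/(1-3\delta)$ and $\theta_1=\theta_2=\xi-\pi/2$. Hence $2-\alpha=\pi/\xi$. Fix $\delta>0$ so small that $2-\alpha>D$.

Since $\PP_-$ is open, it contains a point $p^1$ such that $Z(p^1)\ne0$ and $P(p^1,\cdot)$ is not the zero polynomial. Let $p(\eps)=(1-\eps)p^0+\eps p^1$. The four drift components that occur in the definition of $\PP_-$ vanish at $p^0$, so $p(\eps)\in\PP_-$ for $0<\eps\le1$. Assumption~\ref{ass} holds, with $m$ the interior drift of $p^1$. Theorem~\ref{th:order} gives $\pi(0)=o(\eps^D)$.

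The polynomials $Z(p(\eps))$ and $P(p(\eps),y)$ are non-zero, as is seen at $\eps=1$. Let $\eps$ be small. By Lemma~\ref{lem:newton}, a positive value of $\FF^*(p(\eps))$ would be at least $\eps^D/C$, which exceeds $\pi(0)$. Thus $\FF^*(p(\eps))\le0$. Since $Z(p(\eps))\ne0$, the same inequality holds on a neighborhood of $p(\eps)$.
\end{proof}

\subsection{Infeasibility in dimension three}

Add a third queue to the walk with joint departures with $s=2/5$. In every step, independently of everything else, a customer arrives at this queue with probability $\beta\in(0,1)$. The queue is served only when the other two are empty. Thus, if $a\in\{0,1\}$ is the number of arrivals in a step that starts from $(n_1,n_2,n_3)$, the new value of the third coordinate is
\[
\big(n_3+a-\mathbf 1\{n_1=n_2=0\}\big)_+ .
\]
This is an irreducible nearest-neighbor walk on $\{0,1,\dots\}^3$, homogeneous on each face. Its transition probabilities are rational in $(\rho,\beta)$, so any semialgebraic bound for three-dimensional walks restricts to a semialgebraic function of $(\rho,\beta)$. We write $M_3$ for the stationary mean of $n_3$ and keep the notation $\pi(0)$ for the two-dimensional walk.

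\begin{theorem}\label{th:three}
Let $\FF^*$ be a semialgebraic function of $(\rho,\beta)\in(0,1)^2$ such that $\FF^*\ge M_3$ whenever the above walk is ergodic. For every $\rho$ sufficiently close to one there is a non-empty open interval of values of $\beta$ for which the walk is ergodic and $M_3<\infty$, but $\FF^*=+\infty$.
\end{theorem}

\begin{proof}
The times $\tau_j$ between successive visits of $(n_1,n_2)$ to the origin are independent copies of a variable $\tau$ with mean $1/\pi(0)$ and finite second moment. Let $Q_j$ be the value of $n_3$ directly after the $j$th step that starts with $n_1=n_2=0$. Then $Q_{j+1}=(Q_j+X_j-1)_+$, where $X_j$ is binomial with parameters $\tau_j$ and $\beta$. The pairs $(\tau_j,X_j)$ are i.i.d., and $(\tau_j,X_j)$ is independent of $Q_j$.

For $\beta<\pi(0)$ this standard queueing recursion is positive recurrent, with stationary mean
\[
\mathbb EQ=\frac{\mathbb E[X(X-1)]}{2(1-\mathbb EX)}=\frac{\beta^2\,\mathbb E[\tau(\tau-1)]}{2(1-\beta/\pi(0))}.
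\]
Since $\mathbb E\tau<\infty$, the three-dimensional walk is then ergodic. During cycle $j$ we have $Q_j\le n_3\le Q_j+\tau_j$, and averaging over cycles gives $\mathbb EQ\le M_3\le\mathbb EQ+\mathbb E\tau^2/\mathbb E\tau$. Hence $M_3$ is finite for $\beta<\pi(0)$ and tends to infinity as $\beta\uparrow\pi(0)$.

By~\eqref{eq:jd}, $\pi(0)\asymp\eps^\gamma$ with $\gamma=2+3\theta/\pi$ and $\tan\theta=1/(5\sqrt3)$. We have $\cos2\theta=37/38$. The only rational cosines of rational multiples of $\pi$ are $0,\pm\frac12,\pm1$~\cite{N}, so $\gamma$ is irrational.

Regard $\FF^*$ as a function of $(\eps,\beta)$ and take $Z$ from Lemma~\ref{lem:cells}. Lemma~\ref{lem:newton}, applied to $Z$, shows that $Z(\eps,\pi(0))\ne0$ for small $\eps$. The function $\FF^*$ is not bounded from above near $(\eps,\pi(0))$, so it equals $+\infty$ on a neighborhood of that point. This neighborhood contains $(\eps,\beta)$ for all $\beta$ slightly below $\pi(0)$.
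\end{proof}

\section{Examples}\label{sec:ex}

We apply Theorem~\ref{th:main} to two models and compare its conclusions with explicit bounds.

\subsection{Joint departures}

The perturbed walks in~\cite{GBO} have service probabilities $t\mu$ and $(1-t)\mu$ on the two axes. Fix $t\in(0,1)$. The product-form parameters solve
\[
tr_1+(1-t)r_1r_2=\rho,\qquad(1-t)r_2+tr_1r_2=\rho .
\]
At $r=(1,1)$ the Jacobian determinant is $1-t(1-t)>0$. The solution through this point is therefore analytic in $\rho$. Its derivative is a positive multiple of $(t,1-t)$, so it lies in $(0,1)^2$ for small $\eps>0$. Thus the input is analytic.

\begin{corollary}\label{cor:jd}
Consider the walk with joint departures and a universal linear program with analytic input. The following statements hold for small $\eps$.
\begin{enumerate}
\item If $0<s<1/2$, an upper bound on $\pi(0)$ is at least $c\eps^2$ and a lower bound is at most $C\eps^3$.
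\item If $1/2<s\le1$, an upper bound on $\pi(0)$ is at least $c\eps$ and a lower bound is at most $C\eps^2$.
\item If $1/2<s<1$, a lower bound on $M_1$ is at most $M_1-c$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first two statements follow from~\eqref{eq:jd} and Theorem~\ref{th:main}. For the third, let $\FF^*\le M_1$ be finite. Solve~\eqref{eq:mean} for $\pi(0)$ and replace $M_1$ by $\FF^*$. The result is an upper bound $\pi^*$ on $\pi(0)$. It is again the value of a universal linear program, because the substitution is affine with coefficients that are rational in $p$. By the second statement and $\gamma(s)>1$,
\[
M_1-\FF^*=\frac{1-s}{2(2-s)}\cdot\frac{\pi^*-\pi(0)}{\eps}\ge c .\qedhere
\]
\end{proof}

For $s>1/2$, Proposition~\ref{prop:mean} attains the order $\eps$ in the second statement and the bounded error in the third. The order $\eps$ is also attained by the Markov reward bound of~\cite[Section~3]{GBO}, in which the bias terms are bounded by constants and the axes have mass $O(\eps)$ under the product form. That upper bound exceeds $\pi(0)$ by an unbounded factor. Nevertheless, for $s>1/2$ its order is the best that a universal linear program with analytic input can give.

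\subsection{Coupled processors with routing}

Consider two nodes, each with Poisson arrivals at rate $\rho=1-\eps$. A non-empty node sends a customer to the other node at rate $1$. It releases a customer from the network at rate $1$ if the other node is busy, and at rate $s$ if the other node is empty. Dividing all rates by $s+6$ and adding self-loops gives a random walk. For $s=1$ this is a Jackson network with $r_1=r_2=\rho$, which provides a perturbed walk with analytic input.

Up to a common positive factor,
\[
m=(-1,-1),\qquad h=(-s,2),\qquad v=(2,-s),\qquad\Sigma_{11}=\Sigma_{22}=4,\qquad\Sigma_{12}=-2 .
\]
Assumption~\ref{ass} holds, $\xi=\pi/3$ and
\[
\alpha=\frac6\pi\arctan\frac{s-1}{\sqrt3}.
\]
In particular $\alpha=2$ at $s=4$. By Theorem~\ref{th:order}, the mean queue length has the usual order $1/\eps$ only for $s<4$. For $s=5$ its exponent is approximately $-0.78$.

\begin{corollary}\label{cor:net}
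Let $s>4$. Then $2<\alpha<3$ and $M_1\asymp(1-\rho)^{\alpha-3}$. For $\rho$ close to one,
\begin{equation}\label{eq:mm1}
\frac{\rho}{s-2\rho}\le M_1\le\frac{\rho}{2(1-\rho)},
\end{equation}
and no universal linear program with analytic input improves either bound by more than a constant factor as $\rho\uparrow1$.
\end{corollary}

\begin{proof}
Let $a_j$ be the stationary probability that $n_1+n_2=j$. The total number of customers increases at rate $2\rho$. When it is positive, it decreases at a rate between $2$ and $s$. Balance across levels gives $2\rho/s\le a_{j+1}/a_j\le\rho$. Hence $n_1+n_2$ lies stochastically between the geometric distributions with these two ratios. Its mean is $2M_1$, which gives~\eqref{eq:mm1}. The other statements follow from Theorem~\ref{th:main}, with $\lfloor\gamma\rfloor=-1$ and $\lceil\gamma\rceil=0$.
\end{proof}

The two sides of~\eqref{eq:mm1} are rational in the input and their ratio has order $1/\eps$. The factor in Theorem~\ref{th:main} is therefore attained for this network. Since $\alpha$ is strictly increasing in $s$, Theorem~\ref{th:power} applies as well. Every semialgebraic bound on $M_1$, including one that optimizes over the perturbed walk, is off by a power of $1-\rho$ for all but finitely many $s>4$.

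\section{Discussion}\label{sec:disc}

We have found the heavy-traffic order of $\pi(0)$ and of the marginal means under Assumption~\ref{ass}, and we have used these orders to limit the accuracy of universal linear programs and of semialgebraic bounds. The limits do not exclude accurate bounds at a fixed load. They also do not apply to methods that evaluate transcendental functions of the input, such as $\eps^{2-\alpha}$.

Several questions remain. We have shown that the exponents in Theorem~\ref{th:main} are attained in examples, but we have not constructed programs that attain them for general walks. Theorem~\ref{th:size} ignores the structure of the program, and stronger size bounds may hold for programs that are obtained by refining the partition of the state space. Finally, it would be useful to know whether $\eps^{\alpha-2}\pi(0)$ converges when $\alpha<2$. Explicit constants in Lemma~\ref{lem:sub} would be a first step towards computable bounds of the correct order.

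\end{document}
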